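# Fund Separation under Heterogeneous Uncertainty Aversion

Claude

*Autonomous unpublished manuscript*

Working paper, January 2027

## Abstract

Mean-variance investors who guard against the same convex set of return statistics all buy the same risky fund. We ask how many funds are needed when they agree on the possible errors in the mean and covariance, but guard against them to different degrees. We attach to the error set an algebra of polynomials that records its symmetries, including some that come from no group. In a market without portfolio constraints, the rank $k$ of this algebra bounds the number of risky funds and, at generic supplies, the number of equilibrium pricing factors.

Our main result is the converse. Suppose that the worst-case penalty is real analytic away from zero, and that investors may plan to unwind their purchases over several periods at a cost proportional to variance. Then both numbers are exactly $k$. For one-period investors and analytic penalties, the formula for the number of funds holds whenever at most three risky funds suffice, but it can fail with five. Under the same analyticity assumption, two risky funds suffice exactly when the penalty is a function of the variance and one Cartan–Münzner polynomial, of degree 1, 2, 3, 4 or 6.

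## 1 Introduction

Tobin's theorem [21] says that differences in attitude toward risk do not affect the composition of a mean-variance (MV) investor's risky holdings. One risky fund serves everybody, and one factor explains equilibrium prices. Cass and Stiglitz [5] and Ross [19] determined which utilities and which return distributions allow separation of this kind.

Kim and Boyd [12] showed that the theorem survives model uncertainty, provided that all investors take the worst case over the same convex set of means and covariances. They proposed building on this an asset pricing model with an uncertainty premium. In their framework, however, the set also expresses the investor's attitude toward uncertainty. Their investors may therefore differ in only one of the two attitudes that matter.

Results that allow both attitudes to vary concern ellipsoidal or quadratic specifications. One risky fund suffices when the mean lies in an ellipsoid shaped by the covariance matrix [9], and pricing formulas for ellipsoidal uncertainty appear in [13]. For smooth ambiguity with normal returns, Hara and Honda [11] obtain a mutual fund theorem from the eigenspaces of an ambiguity matrix. Mukerji, Ozsoylev and Tallon [17] study equilibrium and trade in a related model. Armstrong [3] explains how invariance of a problem yields separation. We know of no result that determines the number of funds for a general convex set.

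Here we identify that number with a measure of symmetry. The spherical harmonic components of the worst-case penalty generate a *Laplacian algebra* in the sense of Mendes and Radeschi [16]. If this algebra has rank $k$, then $k$ risky funds always suffice, and at generic prices they are given by polynomial formulas. The same formulas, evaluated at a generic market portfolio, give a $k$-beta pricing model.

The main point is that, for analytic penalties, *symmetry is the only source of separation*. When investors may have multi-period horizons, neither the number of funds nor the number of factors can be reduced below $k$. For one-period investors we prove the corresponding statement about funds up to three risky funds, and show that it is false in general.

The proof draws on the geometry of isoparametric and Riemannian foliations. The focal point argument in Appendix A.4 is in the tradition of [22, 1, 2]. That foliations and submetries of spheres are described by polynomials was shown in [15, 16]. Those results start from a partition of the sphere into equidistant manifolds. We start from a bound on the span of demands, and give direct proofs. The bracket identity in Appendix A.3 is familiar from mechanical control theory [14].

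Section 2 sets up the model, Section 3 states the results, and Section 4 gives an example. Section 5 concludes. The proofs are in the appendix.

## 2 Robust MV allocation with heterogeneous investors

### 2.1 The market and the error set

There are $n\ge 3$ risky assets and a risk-free asset, with no constraints on positions. We write $x\in\mathbf R^n$ for the risky holdings and $\mu$ for the nominal expected payoffs net of the cost of financing the purchase. As prices vary, $\mu$ ranges over $\mathbf R^n$.

The nominal covariance is positive definite and does not depend on prices. After repackaging the assets, we may take it to be $I$. Thus $r=|x|$ is nominal risk, and inner products are nominal covariances.

Investors agree on a compact convex set $\mathcal D\subset\mathbf R^n\times\mathbf S^n$ of possible errors $(\delta,Z)$ in the mean and covariance, where $\mathbf S^n$ denotes the symmetric matrices. We assume that $\mathcal D$ does not depend on prices, that $0\in\mathcal D$, and that $I+Z$ is positive definite on $\mathcal D$. The *worst-case penalty* is

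$$H(x)=\max_{(\delta,Z)\in\mathcal D}\left(-\delta^Tx+\tfrac12x^TZx\right).$$

Several results use the following assumption:

$$H\text{ is real analytic on }\mathbf R^n\setminus\{0\}.\tag{A}$$

It holds for a full-dimensional ellipsoid in $\delta$, a full-dimensional ellipsoid in $(\delta,Z)$, and a segment $\{0\}\times[0,\Omega]$ with $\Omega$ positive semidefinite. It also holds for Minkowski sums of such sets.

### 2.2 One-period investors

An investor of type $(\gamma,\kappa,\rho)$, with $\gamma>0$ and $\kappa,\rho\in[0,1]$, has risk aversion $\gamma$ and uses the uncertainty set

$$\{(\mu+\kappa\delta,\ I+\rho Z)\mid(\delta,Z)\in\mathcal D\}.$$

Describing an attitude by the contraction of a common set follows [8]. Her worst-case MV utility is $\mu^Tx-c(x)$, where her *cost* is

$$c(x)=\max_{(\delta,Z)\in\mathcal D}\left(-\kappa\,\delta^Tx+\tfrac\gamma2\,x^T(I+\rho Z)x\right).\tag{1}$$

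This function is strongly convex. When $\kappa,\rho>0$,

$$c(x)=\frac\gamma2|x|^2+\frac{\kappa^2}{\gamma\rho}\,H\!\left(\frac{\gamma\rho}{\kappa}x\right).\tag{2}$$

The substitution $y=\gamma x$ shows that the direction of her optimal portfolio does not depend on $\gamma$. This is the separation property of [12]. The direction does in general depend on $\kappa$ and $\rho$.

### 2.3 Multi-period investors

We also allow an investor to plan how she will unwind her purchase. The premium $\mu$ is earned in the first period, and later nominal premia are zero. Given a horizon $T$, costs $c_1,\ldots,c_T$ of the form (1), and $s_1,\ldots,s_{T-1}>0$, she solves

$$\text{maximize}\quad \mu^Tx_1-\sum_{t=1}^Tc_t(x_t)-\sum_{t=1}^{T-1}\frac{|x_{t+1}-x_t|^2}{2s_t}.\tag{3}$$

Her type may vary from period to period. Trading costs are proportional to variance, as in [10], and entry and exit costs of this form can be absorbed in $c_1$ and $c_T$. As in [4], $x_1$ is the portfolio that she buys, and $x_2,\ldots,x_T$ are a plan. Our separation statements concern $x_1$, which we call her *demand*.

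Eliminating the plan puts the objective in the form $\mu^Tx_1-c(x_1)$, with

$$c=c_1+M_{s_1}\tilde c,\qquad M_s\tilde c(x)=\min_y\left(\tilde c(y)+\frac{|x-y|^2}{2s}\right),\tag{4}$$

where $\tilde c$ is the cost of the remaining $(T-1)$-period problem. Every cost is finite and strongly convex. The demand is $\nabla c^*(\mu)$, where $c^*$ is the convex conjugate, and it is continuous in $\mu$.

### 2.4 The number of funds

Let $F(\mu)$ be the span of the demands of all investors, and $F_1(\mu)$ the span of the demands of one-period investors. The numbers of risky funds needed at all prices are

$$N=\max_\mu\dim F(\mu),\qquad N_1=\max_\mu\dim F_1(\mu)\le N.$$

Like the tangency portfolio, the funds may depend on $\mu$. Without uncertainty, $N=N_1=1$.

## 3 Fund separation and symmetry

### 3.1 The algebra of an error set

For a family $\mathcal F$ of analytic functions on $\mathbf R^n\setminus\{0\}$, let

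$$\nabla\mathcal F(x)=\operatorname{span}\{\nabla f(x)\mid f\in\mathcal F\}.$$

The *rank* of $\mathcal F$ is the largest dimension of this space. Points where it is attained are called *regular*. They form an open set of full measure.

For each $R>0$, expand $x\mapsto H(Rx)$ in spherical harmonics on the unit sphere. Let $H_{R,\ell}$ be the homogeneous harmonic polynomial giving the term of degree $\ell$. Define $\mathcal P$ as the smallest algebra of polynomials that contains $r^2$ and all $H_{R,\ell}$ and is closed under the Laplacian $\Delta$. Put

$$k=\operatorname{rank}\mathcal P.$$

We can choose $p_1=r^2/2,\ p_2,\ldots,p_k\in\mathcal P$ whose gradients form a basis of $\nabla\mathcal P(x)$ outside a proper algebraic set.

If $H$ is invariant under a compact group of orthogonal maps, then so is every element of $\mathcal P$. In that case $k$ is at most the codimension of a generic orbit. In general, the common level sets of $\mathcal P$ play the role of orbits [16].

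### 3.2 The main result

**Proposition 1** (Number of funds)**.**

- *For every error set, $F(\mu)\subseteq\nabla\mathcal P(\mu)$ at each regular point of $\mathcal P$, and $N\le k$.*
- *If (A) holds, then $F(\mu)=\nabla\mathcal P(\mu)$ on an open dense set, and*

$$N=k.$$

The proof occupies Appendices A.1–A.5.

At generic prices, then, every investor holds a combination of the risk-free asset and the funds $\nabla p_1(\mu),\ldots,\nabla p_k(\mu)$. The first fund is the nominal tangency portfolio. The funds are polynomial in $\mu$ even when the demands have no closed form.

For $\mathcal D=\{0\}\times[0,\Omega]$, the algebra is generated by the forms $x^T\Omega^jx$, and $k$ is the number of distinct eigenvalues of $\Omega$. This recovers the spectral separation of [11].

The number $k$ also has a meaning when (A) fails. Suppose that only the mean is uncertain, and smooth $H$ on the unit sphere by the heat semigroup for a time $\epsilon>0$. This averages rotated copies of the error set, makes the penalty analytic, and multiplies each $H_{R,\ell}$ by a positive constant. The algebra is unchanged, so the smoothed set needs exactly $k$ funds, however small $\epsilon$ is.

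### 3.3 Equilibrium prices

An *economy* consists of finitely many investors and a supply $x$ of the risky assets. An *equilibrium premium* is a vector $\mu$ at which the demands add up to $x$. Let $\Lambda(x)$ be the span of the equilibrium premia of all economies with supply $x$.

**Proposition 2** (Pricing with uncertainty premia)**.** *Every economy has an equilibrium premium, and $\Lambda(x)\subseteq\nabla\mathcal P(x)$ at each regular point of $\mathcal P$. In particular, for $x$ outside a proper algebraic set, every equilibrium premium has the form*

$$\mu=\lambda_1x+\sum_{j=2}^k\lambda_j\nabla p_j(x).\tag{5}$$

*If (A) holds, then $\Lambda(x)=\nabla\mathcal P(x)$ on an open dense set.*

Equation (5) expresses each asset's nominal premium through its covariances with $k$ portfolios. The first is the market portfolio, and the other $k-1$ are present because of uncertainty. These portfolios depend only on the supply, the nominal covariance and the error set. The population of investors affects only the scalars $\lambda_j$. Under (A), no shorter list works for all populations at a generic supply.

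### 3.4 One-period investors

A *Cartan–Münzner polynomial* of degree $g$ is a homogeneous polynomial $P$, not constant on the unit sphere, with

$$|\nabla P|^2=g^2r^{2g-2},\qquad \Delta P=\text{const}\cdot r^{g-2}.$$

**Proposition 3** (Two-, three- and four-fund separation)**.** *Suppose that (A) holds.*

- *If $N_1\le3$, then $N_1=N=k$.*
- *$N_1=1$ if and only if $H(x)$ is a function of $|x|$.*
- *$N_1\le2$ if and only if $H(x)$ is a function of $|x|$ and $P(x)$, for a Cartan–Münzner polynomial $P$ of degree 1, 2, 3, 4 or 6.*

The proof is in Appendix A.6.

The known theory of these polynomials [6] makes the last statement concrete. Degree 1 singles out one portfolio, and degree 2 splits the market into two uncorrelated sectors. Degree 3 occurs only for $n=5,8,14,26$, and degrees 4 and 6 only for even $n$. So when $n$ is odd and different from 5, only the first two cases occur.

Every $P$ does arise, since $r+\epsilon P/r^{g-1}$ is a support function for small $\epsilon$. Some quartics $P$ have level sets that are not group orbits [7]. Group symmetry alone would therefore give the wrong characterization.

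Beyond small numbers of funds, one-period and multi-period investors can behave very differently.

**Proposition 4** (The horizon matters)**.** *There is an error set satisfying (A), with $n=9$, for which $N_1\le5<N$. For each $m\ge1$, there is an error set satisfying (A), with $n=6m$, for which $N_1\le6$ and $N>m$.*

The proof is in Appendix A.7.

Our last result covers interval bounds on expected returns, and shows that (A) cannot simply be omitted above. We write $x=x_+-x_-$ for the decomposition into positive and negative parts.

**Proposition 5** (Nonanalytic error sets)**.**

- *If the projection of $\mathcal D$ onto the $\delta$ coordinates is a polytope with $0$ in its interior, then $N_1=N=k=n$.*
- *If $\mathcal D=\{(\delta,0)\mid\delta\le0,\ |\delta|\le1\}$, then $F(\mu)\subseteq\operatorname{span}\{\mu_+,\mu_-\}$, but $k>2$.*

The proof is in Appendix A.8.

## 4 Numerical example

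Take four assets, arranged in a $2\times2$ table by country and industry, with known covariance $I$. Let

$$\mu=\begin{bmatrix}.390&.260\\.020&.555\end{bmatrix}=.65\,W_1+.325\,W_2,$$

where

$$W_1=\frac1{65}\begin{bmatrix}15&36\\20&48\end{bmatrix},\qquad W_2=\frac1{65}\begin{bmatrix}48&-20\\-36&15\end{bmatrix}.$$

This is the singular value decomposition of $\mu$. We compare two error sets for one-period investors with $\gamma=1$.

The first is the unit ball of the spectral norm. It is invariant under orthogonal transformations of rows and columns, so $k\le2$. The demand is $(.65-\kappa)_+W_1+(.325-\kappa)_+W_2$. The second is the box $|\delta_{ij}|\le1$, for which the demand has entries $(\mu_{ij}-\kappa)_+$.

| $\kappa$ | spectral ball | box |
|---|---|---|
| 0 | (.390, .260, .020, .555) | (.390, .260, .020, .555) |
| .130 | (.264, .228, .052, .429) | (.260, .130, 0, .425) |
| .325 | (.075, .180, .100, .240) | (.065, 0, 0, .230) |
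| .520 | (.030, .072, .040, .096) | (0, 0, 0, .035) |

Table 1: Demands, with each matrix listed row by row.

With the spectral ball, the four investors share two funds. With the box, their portfolios are linearly independent.

## 5 Conclusions

For an analytic penalty, separation among the investors of Section 2 is equivalent to a generalized symmetry of the error set. The rank of one polynomial algebra gives both the number of funds and the number of pricing factors, and its gradients give the portfolios themselves.

For one-period investors, we have settled separation with up to three risky funds under (A). Whether $N_1=4$ forces $k=4$ remains open. Proposition 4 shows that a description of larger values of $N_1$ must involve something besides $k$. We have not treated portfolio constraints, or premia that persist over several periods.

## A Proofs

### A.1 Closed algebras

Write $f\bullet g=\nabla f^T\nabla g$. A *closed algebra* is an algebra of analytic functions on $\mathbf R^n\setminus\{0\}$ that contains $r^2$ and is closed under $\bullet$. The algebra $\mathcal P$ is closed, because $2p\bullet q=\Delta(pq)-p\Delta q-q\Delta p$.

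Under (A), we let $\mathcal A$ be the smallest closed algebra containing $H$. By the product rule, it is generated as an algebra by $r^2$, $H$ and their iterated $\bullet$-products.

Let $\mathcal F$ be a closed algebra of rank $d$, and let $x_0$ be regular. Choose $f_1=r^2/2,f_2,\ldots,f_d\in\mathcal F$ with independent gradients at $x_0$. Choose a neighborhood $O$ on which $f=(f_1,\ldots,f_d)$ is a submersion with connected fibers. We call $(f,O)$ a *chart*. On $O$, each element of $\mathcal F$ is an analytic function of $f$. For $s\in\mathbf R^d$, put

$$\xi_s(x)=\sum_is_i\nabla f_i(x).$$

An analytic vector field on $\mathbf R^n\setminus\{0\}$ is *vertical* if it is everywhere orthogonal to $\nabla\mathcal F$. Let $G=(f_i\bullet f_j)$. For $a\in\mathbf R^n$, the field

$$(\det G)\,a-\sum_{i,j}(\operatorname{adj}G)_{ij}\,(a^T\nabla f_j)\nabla f_i$$

is orthogonal to $\nabla\mathcal F$ where $\det G\neq0$, and hence everywhere. So vertical fields span $\nabla\mathcal F(x)^\perp$ at each regular point. For $\mathcal F=\mathcal P$, polynomial vertical fields suffice.

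**Lemma 1.** *Let $x\in O$ and $\xi=\xi_s(x)$. The following hold for small $t$, and for all real $t$ if $\xi$ is not parallel to $x$.*

1. *$X(x+t\xi)^T\xi=0$ for each vertical field $X$. Hence $\xi\in\nabla\mathcal F(x+t\xi)$ if $x+t\xi$ is regular.*
2. *If $x'\in O$ and $f(x')=f(x)$, then $h(x'+t\xi_s(x'))=h(x+t\xi)$ for each $h\in\mathcal F$.*

*Proof.* Write $G=\hat G(f)$ on $O$, and solve

$$\dot b=\hat G(b)\sigma,\qquad \dot\sigma_l=-\tfrac12\sigma^T\partial_l\hat G(b)\sigma,\qquad \dot z=\xi_\sigma(z),$$

starting from $(b,\sigma,z)=(f(x),s,x)$. Since $\frac{d}{dt}f(z)=\hat G(f(z))\sigma$, uniqueness gives $f(z)=b$. Therefore

$$\ddot z=\sum_l\dot\sigma_l\nabla f_l+\frac12\sum_{i,j}\sigma_i\sigma_j\nabla(f_i\bullet f_j)=0.$$

So $z=x+t\xi$ and $\xi=\dot z\in\nabla\mathcal F(z)$. Moreover, $f(z)=b$ depends only on $f(x)$, $s$ and $t$. This proves both statements for small $t$. If $\xi$ is not parallel to $x$, the lines involved avoid the origin, and both identities extend by analyticity in $t$. ∎

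### A.2 Symmetry implies separation

This section does not use (A). Polynomial vertical fields of $\mathcal P$ are tangent to spheres, so their flows are complete. Call a function on $\mathbf R^n$ *invariant* if it is constant along all these flows.

**Lemma 2.** *If $c$ is continuous and invariant, then $c^*$ is invariant. If $c$ is also convex, then $\partial c(x)\subseteq\nabla\mathcal P(x)$ at each regular $x$.*

*Proof.* Let $X$ be a polynomial vertical field. We first show that

$$z\text{ regular},\quad \mu\in\nabla\mathcal P(z)\quad\Longrightarrow\quad X(\mu)^Tz=0.\tag{6}$$

Put $\xi=\mu-z\in\nabla\mathcal P(z)$. By Lemma 1, the polynomial $t\mapsto X(z+t\xi)^T\xi$ vanishes identically. Setting $t=1$ and using $X(\mu)^T\mu=0$ gives (6).

For regular $x$, let $L_x$ be the connected component of $x$ in

$$\{z\mid p(z)=p(x)\text{ for all }p\in\mathcal P\}.$$

The Gram determinant of a chart at $x$ belongs to $\mathcal P$, so all points of $L_x$ are regular. Thus $L_x$ is a compact connected manifold with normal spaces $\nabla\mathcal P(z)$. Polynomial vertical fields span its tangent spaces, so $c$ is constant on it.

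Let $\sigma_x(\mu)=\max_{z\in L_x}\mu^Tz$. Each maximizer $z$ satisfies $\mu\in\nabla\mathcal P(z)$. By Danskin's theorem and (6), the derivative of $\sigma_x$ at $\mu$ in the direction $X(\mu)$ is zero. Since $\sigma_x$ is Lipschitz, it is invariant. Regular points are dense, so

$$c^*(\mu)=\sup_{x\text{ regular}}\big(\sigma_x(\mu)-c(x)\big),$$

which is invariant as well.

Finally, let $\mu\in\partial c(x)$, and let $x(t)$ be the flow line of $X$ through $x$. Invariance gives $\mu^T(x(t)-x)\le0$ for both signs of $t$. Hence $\mu^TX(x)=0$, which proves the second statement. ∎

On each sphere centered at the origin, the function $H(bx)$, $b>0$, is the uniform limit of the Abel means of its harmonic expansion. The terms of this expansion are restrictions of elements of $\mathcal P$, so $H(bx)$ is invariant.

By (2), one-period costs are invariant, with the cases $\kappa\rho=0$ following by continuity. Since $M_sc=(c^*+sr^2/2)^*$, Lemma 2 and (4) show that all costs and their conjugates are invariant. The demand is the gradient of $c^*$, so

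$$F(\mu)\subseteq\nabla\mathcal P(\mu)\quad\text{for regular }\mu.\tag{7}$$

Demands are continuous, so $\dim F$ is lower semicontinuous. It follows that $N\le k$.

For an economy with costs $c_i$, the function $c=(\sum_ic_i^*)^*$ is their infimal convolution. It is finite, convex and invariant. The equilibrium premia at supply $x$ form the nonempty set $\partial c(x)$. By Lemma 2,

$$\Lambda(x)\subseteq\nabla\mathcal P(x)\quad\text{for regular }x.\tag{8}$$

### A.3 Demands generate the closed algebra

Let $\mathcal G$ be the set of functions $M_sc$, where $s>0$ and $c$ is the cost of an investor. These functions are convex and continuously differentiable. Define

$$E(x)=\operatorname{span}\{\nabla g(x)\mid g\in\mathcal G,\ g\text{ is }C^\infty\text{ near }x\}.$$

We claim that

$$E(x)\subseteq F(x)\cap\Lambda(x).\tag{9}$$

The investor with cost $r^2/2$ shows that $x$ belongs to both spaces on the right. Let $g\in\mathcal G$ and $0<\epsilon\le1$. Multiplying every $\gamma_t$, $\kappa_t$ and $1/s_t$ by $\epsilon$ shows that $\epsilon g\in\mathcal G$. So $r^2/2+\epsilon g$ is a cost.

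The corresponding demand $y_\epsilon$ at premium $x$ satisfies $\nabla g(y_\epsilon)=(x-y_\epsilon)/\epsilon\in F(x)$. Letting $\epsilon\to0$ gives $\nabla g(x)\in F(x)$. Also, $x+\nabla g(x)$ is the equilibrium premium at supply $x$ for a single investor with cost $r^2/2+g$. This proves (9).

**Lemma 3.** *Under (A), every nonempty open subset of $\mathbf R^n\setminus\{0\}$ contains a point $x_0$ with $\nabla\mathcal A(x_0)\subseteq E(x_0)$.*

*Proof.* Choose $x_0$ to maximize $\dim E$ over the open set. Near $x_0$, the spaces $E(x)$ have a basis consisting of the gradients of fixed smooth functions. Any $v\perp E(x_0)$ therefore extends to a smooth local field $X\perp E$. Put $\phi(x,p)=X(x)^Tp$.

Consider the following vector fields in the variables $(x,p)$:

$$U=p^T\partial_x,\qquad V_h=\nabla h(x)^T\partial_p.$$

Their flows are $(x,p)\mapsto(x+sp,p)$ and $(x,p)\mapsto(x,p+t\nabla h(x))$. The first carries the graph of $\partial c$ to that of $\nabla M_sc$. The second corresponds to adding $th$ to $c$. We have $[U,V_h]=(\nabla^2h\,p)^T\partial_p-\nabla h^T\partial_x$, and hence

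$$[V_g,[U,V_h]]=V_{g\bullet h}.\tag{10}$$

Let $q_1=r^2/2$ and $q_2=r^2/2+H$. For small $\alpha,\beta>0$, the function $\alpha q_1+\beta q_2$ is the cost (1) of the type $(\alpha+\beta,\ \beta,\ \beta/(\alpha+\beta))$. So the recursion

$$g_0=0,\qquad g_j=M_{s_j}(g_{j-1}+\alpha_jq_1+\beta_jq_2),\quad j=1,\ldots,m,$$

produces $g_m\in\mathcal G$ for every small positive vector $\tau=(\alpha_1,\beta_1,s_1,\ldots,\alpha_m,\beta_m,s_m)$.

Let $\Phi_\tau$ be the composition of the flows of $V_{q_1},V_{q_2},U,V_{q_1},\ldots$ for these times. It maps the points $(y,0)$, with $y$ near $x_0$, into the graph of $\nabla g_m$. Since $\Phi_0$ is the identity, the inverse function theorem shows that $g_m$ is smooth near the first component of $\Phi_\tau(x_0,0)$. Therefore

$$\phi(\Phi_\tau(x_0,0))=0$$

for all small positive $\tau$.

The left side is smooth near $\tau=0$, so all its derivatives vanish there. Differentiating once in each of a chosen set of times gives the corresponding ordered product of vector fields, applied to $\phi$ at $(x_0,0)$. As $m$ is arbitrary, every finite product of $U$, $V_{q_1}$ and $V_{q_2}$ annihilates $\phi$ at this point.

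By (10), if $h$ is an iterated $\bullet$-product of $q_1$ and $q_2$, then $V_h$ is a linear combination of such products. Hence $v^T\nabla h(x_0)=V_h\phi(x_0,0)=0$. These functions $h$, together with $q_1$ and $q_2$, generate $\mathcal A$. ∎

### A.4 From the closed algebra to polynomials

**Lemma 4.** *Let $(f,O)$ be a chart of a closed algebra $\mathcal F$, and let $L$ be a fiber of $f$ in $O$. For $s\in\mathbf R^d$, let $Q_x$ be the symmetric operator on $T_xL$ defined by the form $\sum_is_i\nabla^2f_i(x)$. Then the eigenvalues of $Q_x$ do not depend on $x\in L$. Moreover, each $\Delta f_i$ is constant on $L$.*

*Proof.* If $s_i=0$ for all $i\ge2$, then $Q_x=s_1I$. So suppose that $s$ belongs to the open set $S$ where $(s_2,\ldots,s_d)\ne0$.

For $x\in L$ and $w\in\mathbf R^d$, put $z(x,w)=x+\xi_w(x)$. By Lemma 1, $h(z(x,w))$ is independent of $x$ when $h\in\mathcal F$ and $w\in S$. Fix $\bar x\in L$, and put $\Psi(w)=f(z(\bar x,w))$. This map is analytic near the line $\mathbf Rs$, and $D\Psi(0)=G(\bar x)$ is invertible. So the set

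$$\mathcal T=\{t\in\mathbf R\mid\det D\Psi(ts)=0\}$$

is countable.

We claim that $Dz(x,ts)$ is injective on $T_xL\times\mathbf R^d$ for every $x\in L$ and every nonzero $t\notin\mathcal T$. Write $z=z(x,ts)$. Since $D\Psi(ts)=Df(z)\,\partial_wz$, the gradients $\nabla f_i(z)$ are independent. By Lemma 1,

$$x=z-\sum_i\sigma_i\nabla f_i(z)\tag{11}$$

for some $\sigma\in\mathbf R^d$. Applying $Df(z)$ to $z-x=\xi_{ts}(x)$ gives $G(z)\sigma=D\Psi(ts)\,ts$. The entries of $G$ belong to $\mathcal F$, so $\sigma$ does not depend on $x\in L$.

Now suppose that $Dz(x,ts)(v,w')=0$. Since $f\circ z=\Psi$ on $L\times S$, we get $w'=0$. Differentiating (11) along $v$ then gives $v=0$. This proves the claim.

Let $Q_xv=\theta v$, with $v\ne0$ and $\theta\ne0$, and put $t=-1/\theta$. Then

$$Dz(x,ts)(v,w')=\Big(v+t\sum_is_i\nabla^2f_i(x)v\Big)+\xi_{w'}(x).$$

The term in parentheses is normal to $L$, so a suitable $w'$ makes the sum zero. By the claim, $t\in\mathcal T$.

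The ordered eigenvalues of $Q_x$ are thus continuous functions on the connected set $L$ with values in a countable set. They are therefore constant.

In particular, the trace of $\nabla^2f_l$ over $T_xL$ is constant on $L$. Its trace over the normal space is $\sum_{i,j}(G^{-1})_{ij}\nabla f_i^T\nabla^2f_l\nabla f_j$. This is constant on $L$ as well, because

$$2\nabla f_i^T\nabla^2f_l\nabla f_j=f_i\bullet(f_l\bullet f_j)+f_j\bullet(f_l\bullet f_i)-f_l\bullet(f_i\bullet f_j)\in\mathcal F.$$

The two traces add up to $\Delta f_l$. ∎

**Lemma 5.** *Under (A), $\nabla\mathcal P(x)\subseteq\nabla\mathcal A(x)$ at each regular point of $\mathcal A$.*

*Proof.* Let $\mathcal B$ be the set of analytic functions on $\mathbf R^n\setminus\{0\}$ whose gradient lies in $\nabla\mathcal A$ at each regular point of $\mathcal A$. These are the analytic functions that have the form $\psi(f)$ in each chart. They form a closed algebra containing all real powers of $r$. By Lemma 4 and the identity

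$$\Delta\psi(f)=\sum_i\partial_i\psi\,\Delta f_i+\sum_{i,j}\partial_i\partial_j\psi\ f_i\bullet f_j,$$

the algebra $\mathcal B$ is closed under $\Delta$. It remains to show that $H_{R,\ell}\in\mathcal B$, for then $\mathcal P\subseteq\mathcal B$.

Let $x$ be regular and $v\perp\nabla\mathcal A(x)$. The function $t\mapsto v^T\nabla_x[H(e^tx)]$ is analytic on $\mathbf R$. Its $m$th derivative at zero is $v^T\nabla[(x^T\nabla)^mH]$. This vanishes, because the operator $x^T\nabla$ is the $\bullet$-product with $r^2/2$. So the function is identically zero.

Since $v\perp x$, it follows that $h(x)=H(Rx/|x|)$ satisfies $v^T\nabla h(x)=0$. Thus $h\in\mathcal B$, and $(r^2\Delta)^mh\in\mathcal B$ for all $m$.

Write $h=\sum_\ell Y_\ell$, where $Y_\ell=r^{-\ell}H_{R,\ell}$. We have $r^2\Delta Y_\ell=-\omega_\ell^2Y_\ell$, with $\omega_\ell=\sqrt{\ell(\ell+n-2)}$. The harmonic components of an analytic function on the sphere decay geometrically in $L^2$ [20], and hence in $C^1$. The numbers $a_\ell=v^T\nabla Y_\ell(x)$ therefore decay geometrically and satisfy

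$$\sum_\ell a_\ell\,\omega_\ell^{2m}=0,\qquad m=0,1,\ldots.$$

So $\sum_\ell a_\ell\cos(\omega_\ell t)$ is analytic on $\mathbf R$ and has zero Taylor series at the origin. It vanishes identically. The frequencies are distinct, so averaging against $\cos(\omega_\ell t)$ gives $a_\ell=0$. Hence $Y_\ell\in\mathcal B$, and $H_{R,\ell}\in\mathcal B$. ∎

### A.5 Proofs of Propositions 1 and 2

The statements that do not use (A) were proved in Appendix A.2. Suppose that (A) holds. The points regular for both $\mathcal A$ and $\mathcal P$ form an open dense set. By Lemmas 3 and 5 and (7)–(9), on a dense subset of it we have

$$\nabla\mathcal P\subseteq\nabla\mathcal A\subseteq E\subseteq F\cap\Lambda,\qquad F+\Lambda\subseteq\nabla\mathcal P.$$

All these spaces then coincide. Since $\dim E$ is lower semicontinuous, $E=F=\Lambda=\nabla\mathcal P$ on an open dense set. In particular,

$$N=k=\operatorname{rank}\mathcal A.\tag{12}$$

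### A.6 Proof of Proposition 3

**At most three funds.** Suppose that $N_1\le3$. Let $\mu$ range over a small ball not containing the origin, and let $(t,b)$ range over $J=(0,\epsilon)\times(1-\epsilon,1+\epsilon)$. Define

$$u(t,b,\mu)=\min_y\left(H(by)+\frac{|\mu-y|^2}{2t}\right).$$

By (2), the minimizer $y$ is the demand of the type $(1,tb,tb^2)$. It is characterized by $y+tb\nabla H(by)=\mu$. For small $\epsilon$, the implicit function theorem shows that $u$ is analytic and extends analytically to $t=0$, where it equals $H(b\mu)$. The envelope theorem gives

$$\nabla u=\frac{\mu-y}{t},\qquad u\bullet u=-2\partial_tu,\qquad \mu^T\nabla u=b\,\partial_bu-2t\,\partial_tu.\tag{13}$$

Let $W(\mu)$ be the span of $\mu$ and the vectors $\nabla u(t,b,\mu)$, $(t,b)\in J$. Then $W(\mu)\subseteq F_1(\mu)$. Pass to a smaller open set on which $W$ has its maximal dimension $d\le N_1$, and has a basis consisting of the gradients of $f_1=r^2/2$ and $f_i=u(t_i,b_i,\cdot)$, $2\le i\le d$.

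Call an analytic function on this set *basic* if its gradient lies in $W$. Basic functions are those that are locally functions of $f$. The functions $u$, $\partial_tu$, $\partial_bu$ and $H$ are basic. By (13), so are $u\bullet u$ and each $f_1\bullet f_i$.

Fix $\mu$ and $v\perp W(\mu)$. Define a symmetric bilinear form on $W(\mu)$ by

$$B(\nabla f_i,\nabla f_j)=v^T\nabla(f_i\bullet f_j).$$

The chain rule gives $B(\nabla g,\nabla h)=v^T\nabla(g\bullet h)$ for all basic $g,h$. Hence $B(\mu,\cdot)=0$ and $B(\nabla u,\nabla u)=0$.

So $B$ descends to $W(\mu)/\mathbf R\mu$, which has dimension at most two. If $B\neq0$, its null vectors there lie in the union of two proper subspaces. The map $(t,b)\mapsto\nabla u$ is analytic and $J$ is connected, so its image in the quotient lies in one of them. This is impossible, since the image spans the quotient.

Thus $B=0$, and the basic functions are closed under $\bullet$. They include $r^2$ and $H$, so $\dim\nabla\mathcal A\le d$ on an open set. By analyticity, $\operatorname{rank}\mathcal A\le d$. With (12), this gives $N\le N_1$, as required.

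**One fund.** By the first part and (12), $N_1=1$ exactly when $\mathcal A$ has rank one. This means that $\nabla H(x)$ is parallel to $x$, that is, $H$ is a function of $|x|$.

**Two funds.** We use the following theorem of Münzner [18]; see also [6, Chapter 3].

*A connected hypersurface of the unit sphere with constant principal curvatures is an open part of a regular level set of a Cartan–Münzner polynomial $P$ of degree 1, 2, 3, 4 or 6. On the sphere, $P$ has range $[-1,1]$. The level sets for values in $(-1,1)$ are regular and connected, and they form a family of tubes that shrink to each of the two extreme level sets.*

**Lemma 6.** *If $\mathcal F$ is a closed algebra of rank two, then there is such a $P$ for which every element of $\mathcal F$ is a function of $r$ and $P$.*

*Proof.* A fiber $L$ of a chart is a hypersurface of a sphere. Since $G$ is constant on $L$, its unit normal in the sphere is $\xi_s$ for a fixed $s$. By Lemma 4, $L$ has constant principal curvatures. Let $P$ be given by Münzner's theorem, after rescaling.

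The algebra $\mathbf R[r^2,P]$ is closed, and has the same gradient spaces as $\mathcal F$ along $L$. Consider the points $z=x+\xi$, where $x\in L$ and $\xi$ is a small normal vector not parallel to $x$. They fill an open set. By Lemma 1, both algebras have gradient space $\operatorname{span}\{z,\xi\}$ at $z$.

So for $h\in\mathcal F$, the vectors $z$, $\nabla P$ and $\nabla h$ are dependent on an open set, and hence everywhere. It follows that $h$ is constant on each regular level set of $(r,P)$. By continuity, it is constant on the extreme level sets too. ∎

If $N_1\le2$, then $\mathcal A$ has rank at most two. Either $H$ is radial or Lemma 6 applies, so $H$ has the stated form. Conversely, if $H$ is a function of $r$ and $P$, then every element of $\mathcal A$ is a function of them in each chart of $\mathbf R[r^2,P]$. By (12), $N_1\le N\le2$.

### A.7 Proof of Proposition 4

Let $A,B\in\mathbf S^n$ have norm at most one, and put $\Omega_1=2I+A$ and $\Omega_2=2I+B$. Take

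$$\mathcal D=\{(\delta,\theta\Omega_2)\mid\delta^T\Omega_1^{-1}\delta\le1,\ 0\le\theta\le1\},\qquad H(x)=\sqrt{x^T\Omega_1x}+\tfrac12x^T\Omega_2x.$$

Assumption (A) holds. By the first-order condition, each nonzero one-period demand has the form $(eI+aA+bB)^{-1}\mu$, with scalars $e,a,b$. If every matrix $aA+bB$ has a minimal polynomial of degree at most three, then

$$F_1(\mu)\subseteq\operatorname{span}\{I,\ A,\ B,\ A^2,\ AB+BA,\ B^2\}\,\mu.\tag{14}$$

On the other hand, $\mathcal A$ contains $x^T\nabla H-H=x^T\Omega_2x/2$, and therefore $x^T\Omega_1x$ as well. Let $\mathcal J$ be the space of symmetric matrices whose quadratic forms belong to $\mathcal A$. It contains $I$, $A$ and $B$.

Since $(x^TYx)\bullet(x^TY'x)=2x^T(YY'+Y'Y)x$, the space $\mathcal J$ is closed under $(Y,Y')\mapsto YY'+Y'Y$. Hence it is closed under powers and under $(Y,Y')\mapsto YY'Y$. By (12), $N\ge\dim\mathcal Jx$ for every $x\neq0$.

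**The first example.** Identify $\mathbf R^9$ with the $3\times3$ matrices. Let $A$ and $B$ be left multiplication by $\mathbf 1\mathbf 1^T/3$ and $\operatorname{diag}(1,0,-1)$, where $\mathbf 1$ is the vector of ones. The Cayley–Hamilton theorem gives (14), and $A^2=A$ gives $N_1\le5$.

The space $\mathcal J$ contains the three spectral projections $\Pi_i$ of $B$. It therefore contains $\Pi_iA\Pi_j+\Pi_jA\Pi_i$, and so left multiplication by every symmetric matrix. Taking $x$ to be the identity matrix gives $N\ge6$.

**The second example.** Identify $\mathbf R^{6m}$ with $(\mathbf C^3)^m$. On the $j$th factor, let

$$A=\begin{bmatrix}1&0&0\\0&0&0\\0&0&-1\end{bmatrix},\qquad B=\mathrm i\begin{bmatrix}0&\alpha_j&\beta_j\\-\alpha_j&0&\alpha_j\\-\beta_j&-\alpha_j&0\end{bmatrix},$$

where $2\alpha_j^2+\beta_j^2=1$ and the $\alpha_j>0$ are distinct. These Hermitian matrices define symmetric real operators.

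On each factor, $Y=aA+bB$ has zero trace, zero determinant, and $\operatorname{tr}Y^2=2(a^2+b^2)$. So $Y^3=(a^2+b^2)Y$ on the whole space, and (14) gives $N_1\le6$.

With $\Pi=I-A^2$, the matrix $\Pi B^2\Pi\in\mathcal J$ equals $2\alpha_j^2\Pi$ on the $j$th factor. It has $m+1$ distinct eigenvalues. Its powers, applied to a generic $x$, give $N\ge m+1$.

### A.8 Proof of Proposition 5

**Polytopes.** Write $\pi_C$ for the projection onto a closed convex set $C$. We first prove the following claim.

*Let $C$ be a polyhedral cone in $\mathbf R^d$, and let $v\in\operatorname{int}C$ satisfy $v^Tz>0$ for all $z\in C\setminus\{0\}$. Then there are $\xi$ and $s_1,\ldots,s_d$ such that the vectors $\pi_C(\xi+s_iv)$ are independent.*

The case $d=1$ is immediate. For $d\ge2$, let $v'$ be a boundary point of $C$ nearest to $v$. The ball centered at $v$ through $v'$ lies in $C$, so the supporting hyperplane at $v'$ is unique. Hence $v'$ is in the relative interior of a facet $C'$, and is the projection of $v$ onto the span of $C'$.

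By induction, there are $\xi'\in\operatorname{span}C'$ and $s_1,\ldots,s_{d-1}$ such that the vectors $z_i=\pi_{C'}(\xi'+s_iv')$ are independent. Let $q$ be the outward normal of the facet. The normal cone of $C'$ at $z_i$ is that of $C$ plus $\mathbf Rq$, and $q$ is normal to $C$ at $z_i$.

So for large $\lambda$, the vector $\xi=\xi'+\lambda q$ satisfies $\pi_C(\xi+s_iv)=z_i$ for all $i<d$. For large $s_d$, the point $\xi+s_dv$ is interior to $C$, and thus outside the span of $C'$. This proves the claim.

Now let $K=\{-\delta\mid(\delta,Z)\in\mathcal D\}$. The type $(1,\kappa,0)$ has demand $\mu-\pi_{\kappa K}(\mu)$. Let $v$ be a vertex of $K$ of largest norm, and $C$ its normal cone.

Every other vertex $w$ satisfies $v^T(w-v)<0$, so $v\in\operatorname{int}C$. For $z\in C\setminus\{0\}$, we have $v^Tz=\max_{w\in K}w^Tz>0$. The claim therefore applies.

Take $\mu=v/2+\epsilon\xi$ and $\kappa_i=1/2-\epsilon s_i$. Near $\kappa_iv$, the polytope $\kappa_iK$ coincides with $\kappa_iv$ plus the polar cone of $C$. For small $\epsilon$, the demands are therefore $\epsilon\,\pi_C(\xi+s_iv)$. They are independent, so $n=N_1\le N\le k\le n$.

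**The one-sided ball.** Here $H(x)=|x_+|$. Consider the map

$$x\mapsto|x_+|\frac{\mu_+}{|\mu_+|}-|x_-|\frac{\mu_-}{|\mu_-|},$$

where a term with zero denominator is omitted. It does not increase $|x|$, $H(x)$ or distances, and it does not decrease $\mu^Tx$. Applying it to each $x_t$ cannot lower the objective in (3). The optimum is unique, so it lies in $\operatorname{span}\{\mu_+,\mu_-\}$.

Suppose that $k\le2$. On each sphere, $H$ is a uniform limit of elements of $\mathcal P$, and it is not radial. So $k=2$, and by Lemma 6, $H$ is a function of $r$ and some $P$.

On the unit sphere, the zero set of $H$ is the nonpositive orthant. Its boundary would then be a union of level sets of $P$. Having dimension $n-2$, it would contain a regular level set. By invariance of domain and connectedness, it would equal this smooth hypersurface. But it has corners, since $n\ge3$. Hence $k>2$.
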